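# Short Proofs of the Triangle Inequality and Path Length Continuity for Minimum Sensing Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give short, self-contained proofs of the theorems of Pedram, Funada, and Tanaka on an information-geometric distance between Gaussian beliefs. Their main analytical result is that the induced path length is continuous in total variation on finitely lossless paths of bounded variation whose covariances have a common positive definite lower bound. We rewrite the information cost as a minimization whose constraints are linear in the covariance increment. The continuity theorem and the triangle inequality then follow from one elementary determinant inequality, with no perturbation theory for matrix inverses or square roots. The argument needs no losslessness. It gives an explicit local Lipschitz bound for all paths of bounded variation with such a covariance lower bound, in every dimension and for every nonzero noise intensity.

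*Index Terms*—Belief space path planning, minimum sensing navigation, matrix inequalities.

## I. Introduction

A robot that is unsure of its position can plan in the space of Gaussian beliefs, where a point consists of a mean and a covariance. Moving enlarges the covariance, and sensing shrinks it. Pedram, Funada, and Tanaka [1] charge a transition between two beliefs for both the distance traveled and the entropy that must be removed, and they search for the path of least total charge.

Their framework rests on three theorems. The transition cost obeys the triangle inequality, a chain of beliefs can be made lossless at no extra cost, and the path length is continuous in total variation on a suitable class of paths. The continuity theorem has by far the longest proof and is our main target. We prove all three from the definitions.

### A. Motivation

Continuity of the path cost lets one pass from "a sampled path is near an optimal path" to "its cost is nearly optimal." This step is central to the analysis of sampling-based planners [2].

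Ordinary Lipschitz continuity of the transition cost is not enough for it. The path length is a supremum over partitions, so the error in each transition must remain summable however fine the partition is. In [1], this is achieved by matrix perturbation estimates under a hypothesis called *finite losslessness*. That hypothesis excludes some natural paths, such as sensing-free motion along a circular arc. A more direct argument turns out to remove the estimates and the hypothesis together.

### B. Related Work

*1) The scalar case:* The cost was introduced by Stefan, Pedram, Funada, and Tanaka [3], who proved the triangle inequality and continuity in dimension one. Their continuity proof assumes no losslessness and treats four cases separately.

*2) Arbitrary dimension:* The closest work is [1]. Its proof of the triangle inequality uses a monotonicity lemma and two propositions that locate the best intermediate covariance. Its continuity proof combines four perturbation lemmas, for the log-determinant, congruences, inverses, and square roots. It ends with a common-refinement argument that depends on the triangle inequality. Zinage, Pedram, and Tanaka [4] use the continuity theorem in their analysis of the IG-PRM\* planner. They retain finite losslessness and refer to [1] for the proof. We know of no other proof in dimension two or higher.

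*3) Matrix analysis:* Our tools are classical. The matrix geometric mean is due to Pusz and Woronowicz [5], and the reflection about it that we use is the geodesic symmetry of the positive definite cone (see [6]). Inversion is a standard way to exchange lower and upper bounds of two matrices (see, e.g., [7]). The case $\theta=1$ of Lemma 2 below is the familiar diminishing-returns property of $\log\det$, which also appears in [1, Appendix B]. That appendix uses a slack matrix as well, but for inverse covariances. Lee and Lim [8] prove related contraction properties for symmetric invariant metrics on the cone. Our proofs invoke no theorem from these works.

### C. Proposed Approach

The information cost in [1] describes a robot that first senses and then forgets. It is defined through a common *lower* bound of the prior and target covariances. We show that the opposite order, forgetting and then sensing, has the same cost and is described by a common *upper* bound. In that form, a feasible point is simply a positive semidefinite matrix $N$ that dominates the difference between the prior and the target.

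Such matrices can be added. Adding the matrices of two consecutive transitions proves the triangle inequality. Adding a small multiple of the identity proves continuity.

### D. Contribution

- **(a)** We prove the continuity theorem [1, Theorem 3] with an explicit local Lipschitz constant. We keep its assumptions of bounded variation and a uniform covariance lower bound, and we drop finite losslessness (Theorem 3). The proof uses two short lemmas and needs neither the triangle inequality nor refinement of partitions.
- **(b)** We derive the triangle inequality [1, Theorem 1] in a few lines from the same lemmas (Theorem 1 and Corollary 1).

For completeness, we also prove the lossless modification theorem [1, Theorem 2], using the construction of [1] (Theorem 2).

### E. Outline of the Paper

Section II defines the distance, and Section III defines chains, paths, and their lengths. Section IV states the continuity theorem, and Section V concludes. Appendix A contains the two lemmas. Appendices B, C, and D prove the three theorems and can be read independently of one another.

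### F. Notation and Convention

We write $\mathbb S^d$ for the real symmetric $d\times d$ matrices, $\mathbb S^d_{++}$ for the positive definite ones, and $\mathbb S^d_\rho=\{P\in\mathbb S^d:P\succeq\rho I\}$ for $\rho>0$. The Euclidean norm is $\|\cdot\|$, and $\bar\sigma(\cdot)$ is the largest singular value. Logarithms are natural. We use freely that the order $\preceq$ is preserved by congruence and that, on $\mathbb S^d_{++}$, it is reversed by inversion and respected by the determinant.

## II. Preliminaries

All definitions in this section and the next follow [1].

### A. Assumed Dynamics

Fix a nonzero noise intensity $W\succeq0$ and a weight $\alpha>0$. A *belief* is a pair $b=(x,P)$ in $\mathbb B:=\mathbb R^d\times\mathbb S^d_{++}$. Traveling a distance $\ell$ without sensing adds $\ell W$ to the covariance. For a transition from $b_1=(x_1,P_1)$ to $b_2=(x_2,P_2)$, the *prior covariance* is therefore
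$$\hat P:=P_1+\|x_2-x_1\|W .$$
The transition is *lossless* if $P_2\preceq\hat P$.

### B. Gaussian Belief Space and Quasi-pseudometric

The information cost and the total cost of the transition are
$$\mathcal D_{\rm info}(b_1,b_2):=\min\Big\{\tfrac12\log\frac{\det\hat P}{\det Q}\ :\ Q\succ0,\ Q\preceq\hat P,\ Q\preceq P_2\Big\},\tag{1}$$
$$\mathcal D(b_1,b_2):=\|x_2-x_1\|+\alpha\,\mathcal D_{\rm info}(b_1,b_2).\tag{2}$$

The minimum in (1) is attained, because $\det$ has a positive maximum on the compact set of positive semidefinite common lower bounds of $\hat P$ and $P_2$. The cost is nonnegative. For a lossless transition, $Q=P_2$ is optimal. If $\hat P\preceq P_2$, then $Q=\hat P$ is optimal and the information cost vanishes. In particular $\mathcal D(b,b)=0$, so the following theorem makes $\mathcal D$ a quasi-pseudometric.

**Theorem 1.** *For all $b_1,b_2,b_3\in\mathbb B$,*
$$\mathcal D(b_1,b_3)\le\mathcal D(b_1,b_2)+\mathcal D(b_2,b_3).$$

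*Proof:* The proof is in Appendix B. ∎

## III. Problem Formulation

The planning problem asks for a shortest collision-free route from an initial belief to a target set. This section makes these terms precise.

### A. Belief Chains and Belief Paths

A *chain* is a finite sequence of beliefs $b_k=(x_k,P_k)$, $0\le k\le K$. Its length is $\sum_{k=0}^{K-1}\mathcal D(b_k,b_{k+1})$, and it is lossless if each of its transitions is.

Given an obstacle set $\mathcal X_{\rm obs}\subset\mathbb R^d$ and a level $\chi^2>0$, the chain is *collision-free* if
$$(x_k[\lambda]-z)^\top\big(P_k+\lambda\|x_{k+1}-x_k\|W\big)^{-1}(x_k[\lambda]-z)\ge\chi^2\tag{3}$$
for all $k<K$, $\lambda\in[0,1]$, and $z\in\mathcal X_{\rm obs}$. Here $x_k[\lambda]=(1-\lambda)x_k+\lambda x_{k+1}$.

**Theorem 2.** *For every collision-free chain $(x_k,P_k)_{k=0}^K$, there is a collision-free lossless chain $(x_k,P'_k)_{k=0}^K$ of no greater length, with $P'_0=P_0$ and $P'_k\preceq P_k$ for all $k$.*

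*Proof:* The proof is in Appendix C. ∎

A *path* is a map $\gamma:[0,T]\to\mathbb B$, written $\gamma(t)=(x(t),P(t))$, where $T>0$. Each partition $\mathcal P=(0=t_0<\dots<t_K=T)$ gives a chain $(\gamma(t_k))_k$. The path is *finitely lossless* if this chain is lossless for every refinement of some fixed partition. We need this notion only for comparison with [1].

### B. Path Length

Let $c(\gamma;\mathcal P)$ be the length of the chain given by $\mathcal P$. The length of the path is
$$c(\gamma):=\sup_{\mathcal P}c(\gamma;\mathcal P).$$

**Corollary 1.** *In the absence of obstacles, the least length of a path from $b_1$ to $b_2$ is $\mathcal D(b_1,b_2)$, and a piecewise linear path attains it.*

*Proof:* The proof is in Appendix B. ∎

### C. Topology on the Path Space

Equip $\mathbb R^d\times\mathbb S^d$ with the norm $|(x,P)|:=\bar\sigma(W)\|x\|+\bar\sigma(P)$. For a map $\gamma:[0,T]\to\mathbb R^d\times\mathbb S^d$, set
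$$|\gamma|_{\rm TV}:=|\gamma(0)|+\sup_{\mathcal P}\sum_{k=0}^{K-1}|\gamma(t_{k+1})-\gamma(t_k)|.$$
The paths with $|\gamma|_{\rm TV}<\infty$ form the set $\mathcal{BV}[0,T]$. For every $t$,
$$|\gamma(t)|\le|\gamma(0)|+|\gamma(t)-\gamma(0)|\le|\gamma|_{\rm TV}.\tag{4}$$

## IV. Continuity of the Path Length

**Theorem 3.** *Let $\rho>0$, and let $\gamma,\gamma'\in\mathcal{BV}[0,T]$ take values in $\mathbb R^d\times\mathbb S^d_\rho$. Put*
$$L:=\frac1{\bar\sigma(W)}+\frac{\alpha d}{2\rho}.$$
*Then $c(\gamma)$ and $c(\gamma')$ are finite, and*
$$|c(\gamma')-c(\gamma)|\le L\Big(1+\frac{|\gamma|_{\rm TV}}\rho\Big)\,|\gamma'-\gamma|_{\rm TV}.\tag{5}$$
*In particular, for each $\epsilon>0$, the choice $\delta=\epsilon\big/\big(L(1+|\gamma|_{\rm TV}/\rho)\big)$ gives*
$$|\gamma'-\gamma|_{\rm TV}\le\delta\quad\Longrightarrow\quad|c(\gamma')-c(\gamma)|\le\epsilon .$$

*Proof:* The proof is in Appendix D. ∎

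Restricting the last assertion to finitely lossless $\gamma$ and $\gamma'$ gives [1, Theorem 3].

**Remark 1.** As in [1], $\delta$ depends on $|\gamma|_{\rm TV}$. No choice independent of $\gamma$ works, even for finitely lossless paths. Let $\gamma_r$ traverse a segment of length $\ell$ at constant speed with constant covariance $rI$. A step of length $s$ has information cost $\frac12\log\det(I+sW/r)$. This is at most $s\operatorname{Tr}W/(2r)$ and is asymptotic to that value as $s\to0$. Hence
$$c(\gamma_r)=\ell+\frac{\alpha\ell\operatorname{Tr}W}{2r}.$$
For fixed $r>\rho$, we have $|\gamma_r-\gamma_\rho|_{\rm TV}=r-\rho$, while $c(\gamma_\rho)-c(\gamma_r)$ is unbounded in $\ell$.

## V. Conclusion and Future Work

Exchanging the order of sensing and forgetting reduces both the triangle inequality and the continuity theorem to adding positive semidefinite matrices. It also shows that losslessness plays no role in continuity. Two questions are left for later study:

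- Can Theorem 3 shorten the analysis in [4], since paths no longer have to be made lossless before their costs are compared?
- Does it help to establish asymptotic optimality of the RRT\*-based planners of [1]? We make no claim about that here.

## Appendix A: Alternative Expression for $\mathcal D_{\rm info}$

For $P\succ0$ and $N\succeq0$, define
$$\phi(P,N):=\tfrac12\log\frac{\det(P+N)}{\det P}=\tfrac12\int_0^1\operatorname{Tr}\big((P+sN)^{-1}N\big)\,ds.\tag{6}$$
The second equality follows by differentiating $s\mapsto\log\det(P+sN)$. For two beliefs, define
$$H(b_1,b_2):=\hat P-P_2=P_1-P_2+\|x_2-x_1\|W .$$

**Lemma 1.** *For all $b_1,b_2\in\mathbb B$,*
$$\mathcal D_{\rm info}(b_1,b_2)=\min\big\{\phi(P_2,N)\ :\ N\succeq0,\ N\succeq H(b_1,b_2)\big\}.\tag{7}$$

*Proof:* The geometric mean
$$G:=P_2^{1/2}\big(P_2^{-1/2}\hat PP_2^{-1/2}\big)^{1/2}P_2^{1/2}\succ0$$
satisfies $GP_2^{-1}G=\hat P$. The map $Q\mapsto R:=GQ^{-1}G$ on $\mathbb S^d_{++}$ reverses the order and is its own inverse, so it exchanges $P_2$ and $\hat P$. It therefore carries the feasible set of (1) bijectively onto $\{R:R\succeq P_2,\ R\succeq\hat P\}$.

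Moreover, $\det Q\det R=(\det G)^2=\det P_2\det\hat P$, which gives
$$\frac{\det\hat P}{\det Q}=\frac{\det R}{\det P_2}.$$
Substituting $N=R-P_2$ turns (1) into (7). ∎

**Lemma 2.** *Let $P,P'\succ0$, $M,N\succeq0$, and $\theta\ge1$. If $P\preceq\theta(P'+M)$, then*
$$\phi(P',M+N)\le\phi(P',M)+\theta\,\phi(P,N).$$

*Proof:* For $s\in[0,1]$, we have $P+sN\preceq\theta(P'+M+sN)$, and hence
$$(P'+M+sN)^{-1}\preceq\theta\,(P+sN)^{-1}.$$
Since $N\succeq0$, the integral in (6) gives $\phi(P'+M,N)\le\theta\,\phi(P,N)$. Finally, $\phi(P',M+N)=\phi(P',M)+\phi(P'+M,N)$ by definition. ∎

## Appendix B: Proof of the Triangle Inequality

### A. Proof of Theorem 1

Let $N_1$ and $N_2$ attain (7) for $(b_1,b_2)$ and $(b_2,b_3)$, respectively. The Euclidean triangle inequality and $W\succeq0$ give
$$H(b_1,b_3)\preceq H(b_1,b_2)+H(b_2,b_3)\preceq N_1+N_2,$$
so $N_1+N_2$ is feasible in (7) for $(b_1,b_3)$. Also $N_2\succeq H(b_2,b_3)\succeq P_2-P_3$, that is, $P_2\preceq P_3+N_2$. Lemma 2 with $\theta=1$ yields
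$$\begin{aligned}\mathcal D_{\rm info}(b_1,b_3)&\le\phi(P_3,N_2+N_1)\\&\le\phi(P_3,N_2)+\phi(P_2,N_1)=\mathcal D_{\rm info}(b_2,b_3)+\mathcal D_{\rm info}(b_1,b_2).\end{aligned}$$
Multiply by $\alpha$ and add $\|x_3-x_1\|\le\|x_2-x_1\|+\|x_3-x_2\|$. ∎

### B. Proof of Corollary 1

The partition $(0,T)$ shows that every path from $b_1$ to $b_2$ has length at least $\mathcal D(b_1,b_2)$.

For the converse, we use the move-and-sense path of [1], [3]. Let $Q$ attain (1), and let $\gamma$ interpolate linearly along
$$(x_1,P_1)\to(x_2,\hat P)\to(x_2,Q)\to(x_2,P_2).$$
By Theorem 1, inserting points into a partition cannot decrease $c(\gamma;\mathcal P)$. It therefore suffices to consider partitions containing the two corner times.

On the first leg, each step has $H=0$, so the costs sum to $\|x_2-x_1\|$. On the second, each step is stationary and lossless, so the costs telescope to $\frac\alpha2\log(\det\hat P/\det Q)$. On the third, each step is stationary with $H\preceq0$ and costs nothing. The total is $\mathcal D(b_1,b_2)$. ∎

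## Appendix C: Proof of Theorem 2

Put $b'_0=b_0$. Given $b'_k=(x_k,P'_k)$ with $P'_k\preceq P_k$, let $P'_{k+1}$ attain (1) for $(b'_k,b_{k+1})$, and put $b'_{k+1}=(x_{k+1},P'_{k+1})$. The constraints in (1) say that $P'_{k+1}\preceq P_{k+1}$ and that the transition $b'_k\to b'_{k+1}$ is lossless. Therefore
$$\mathcal D(b'_k,b'_{k+1})=\mathcal D(b'_k,b_{k+1})\le\mathcal D(b_k,b_{k+1}).$$
The inequality follows from (7), because $H(b'_k,b_{k+1})\preceq H(b_k,b_{k+1})$. Replacing $P_k$ by $P'_k\preceq P_k$ cannot decrease the left side of (3), so the new chain is collision-free. ∎

## Appendix D: Proof of Theorem 3

### A. One-Sided Bound

Write $\gamma=(x,P)$ and $\gamma'=(x',P')$. Put $\Delta:=|\gamma'-\gamma|_{\rm TV}$ and $\theta:=1+\Delta/\rho$. We claim that
$$c(\gamma')\le\theta\,c(\gamma)+L\Delta.\tag{8}$$

Fix any partition. Let $b_k=(x_k,P_k)=\gamma(t_k)$ and $b'_k=(x'_k,P'_k)=\gamma'(t_k)$, and set
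$$\eta_k:=\big|(b'_{k+1}-b_{k+1})-(b'_k-b_k)\big|,\qquad\text{so that}\quad\sum_k\eta_k\le\Delta .$$
The two step lengths $\|x'_{k+1}-x'_k\|$ and $\|x_{k+1}-x_k\|$ differ by at most $\|(x'_{k+1}-x_{k+1})-(x'_k-x_k)\|$. The definitions of $|\cdot|$ and $H$ then give
$$\|x'_{k+1}-x'_k\|\le\|x_{k+1}-x_k\|+\frac{\eta_k}{\bar\sigma(W)},\qquad H(b'_k,b'_{k+1})\preceq H(b_k,b_{k+1})+\eta_kI.\tag{9}$$

Let $N_k$ attain (7) for $(b_k,b_{k+1})$. By (9), the matrix $\eta_kI+N_k$ is feasible in (7) for $(b'_k,b'_{k+1})$. By (4) applied to $\gamma'-\gamma$, and because $P'_{k+1}\succeq\rho I$,
$$P_{k+1}\preceq P'_{k+1}+\Delta I\preceq\theta P'_{k+1}.$$
Thus Lemma 2 applies with $M=\eta_kI$:
$$\begin{aligned}\mathcal D_{\rm info}(b'_k,b'_{k+1})&\le\phi(P'_{k+1},\eta_kI+N_k)\\&\le\phi(P'_{k+1},\eta_kI)+\theta\,\phi(P_{k+1},N_k)\\&\le\frac{d\,\eta_k}{2\rho}+\theta\,\mathcal D_{\rm info}(b_k,b_{k+1}).\end{aligned}$$
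The last step uses the integral in (6) and $(P'_{k+1}+s\eta_kI)^{-1}\preceq I/\rho$.

Combining this with the first inequality in (9) and $\theta\ge1$, we obtain
$$\mathcal D(b'_k,b'_{k+1})\le\theta\,\mathcal D(b_k,b_{k+1})+L\eta_k .$$
Summing over $k$ and taking the supremum over partitions proves (8).

### B. Completion of the Proof

The constant path at $\gamma(0)$ has length zero and lies within distance $|\gamma|_{\rm TV}$ of $\gamma$. Applying (8) to this pair gives $c(\gamma)\le L|\gamma|_{\rm TV}<\infty$. Likewise, $c(\gamma')<\infty$.

Now apply (8) to $\gamma$ and $\gamma'$, with the longer of the two on the left side:
$$|c(\gamma')-c(\gamma)|\le\Big(L+\frac{\min\{c(\gamma),c(\gamma')\}}\rho\Big)\Delta\le L\Big(1+\frac{|\gamma|_{\rm TV}}\rho\Big)\Delta .$$
This is (5). ∎
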